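# Dimension-Free Strong Approximation of Stochastic Gradient Descent by Its Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with step size $\eta$ is routinely modelled by a stochastic differential equation. The model is accurate to order $\eta$ in expectation. Step-by-step couplings of the two trajectories, however, have error of order $\sqrt\eta$, the size of the fluctuations being modelled, and the classical sharper couplings deteriorate with the dimension and with the conditioning of the noise. We construct a coupling under which any polynomial number of smooth observables agree along the whole trajectory up to $O(\eta\log^{5/2}(1/\eta))$. The noise must be bounded along the gradient flow, but its covariance may be state-dependent, degenerate and of varying rank, and no constant depends on the dimension. In Euclidean norm the error is $\eta\sqrt r$ up to logarithms, where $r$ is an effective rank of the accumulated covariance, and we prove a matching lower bound for every spectrum. The main tool is a Gaussian coupling for sums of independent bounded vectors whose error is logarithmic in every direction. It also gives the nearly optimal strong approximation of the empirical distribution function in every dimension.

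## 1 Introduction

The influence of the learning rate and of gradient noise on training is commonly studied by replacing the algorithm with a diffusion. The algorithm is

$$
x_k=x_{k-1}+\eta\{b(x_{k-1})+\xi(x_{k-1},z_k)\},\qquad x_0\in\mathbb R^d, \tag{1}
$$

where the samples $z_k$ are i.i.d. and $\mathbb E\,\xi(x,z)=0$. For SGD on the risk $F=\mathbb E f(\cdot,z)$, one takes $b=-\nabla F$ and $\xi=\nabla F-\nabla f$. The diffusion is

$$
dX_t=b(X_t)\,dt+\sqrt\eta\,\Sigma(X_t)^{1/2}dW_t,\qquad X_0=x_0, \tag{2}
$$

where $\Sigma(x)$ is the covariance of $\xi(x,z)$. It is compared with the interpolation $\bar x_t:=x_{\lfloor t/\eta\rfloor}$.

The usual justification of (2) is weak approximation: expectations of smooth functions at a fixed time agree to order $\eta$ [14, 15]. Wasserstein bounds for one-time marginals are available in a related scaling [6]. Many uses of the model, such as exit times or bands around a loss curve, concern the entire trajectory. They call for a *strong* approximation, that is, a coupling under which the two paths are close.

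On a fixed horizon both paths stay within $O(\sqrt\eta)$ of the gradient flow, so only a smaller error says anything about the noise. Fontaine, De Bortoli and Durmus [9] couple the processes one step at a time and obtain order $1/2$ for constant steps and non-Gaussian noise. Such couplings cannot do better, because their one-step errors are martingale differences whose variances add up.

The classical remedy is the construction of Komlós, Major and Tusnády [12], which couples a scalar random walk with Brownian motion up to a logarithmic error. Kurtz [13] used it for Markov chains with finitely many types of jump, with constants depending on their number. Its multivariate versions [7, 26] have dimension-dependent constants. For non-identically distributed summands they also need blocks with well-conditioned covariance. The coupling of Mies and Steland [18] allows degeneracy and growing dimension, but loses a power of the number of steps. See also [11] for recent strong Gaussian approximations of constant-step SGD aimed at trajectory inference.

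These restrictions matter in learning, where $d$ may far exceed $1/\eta$ and the noise covariance is close to low rank [5]. To our knowledge, it has remained open whether strong order one holds without them. We show that it does, up to logarithms. On a fixed horizon there is a single coupling such that, for any smooth observables $\psi_1,\dots,\psi_m$ with $m$ polynomial in $1/\eta$, with high probability,

$$
\sup_{t\le T}\max_{j\le m}|\psi_j(\bar x_t)-\psi_j(X_t)|\lesssim\eta\log^{5/2}(1/\eta).
$$

The observables may be training and test losses, predictions at test points, or individual weights. The same coupling satisfies

$$
\sup_{t\le T}|\bar x_t-X_t|\lesssim\eta\sqrt{1+r}\,\log^{5/2}(1/\eta),
$$

where $r\le\min\{d,T/\eta\}$ is an effective rank of the noise. The factors $\eta$ and $\eta\sqrt r$ are optimal. For strongly convex risks the constants are also independent of the horizon, which then enters only through $r$ and the logarithms.

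The proof rests on a result about a single sum. If $S$ is a sum of $n$ independent centred vectors of norm at most one, there is a Gaussian vector $G$ with the same covariance such that

$$
\mathbb E\,(S-G)(S-G)^\top\preceq K\log^2 n\cdot I
$$

for a universal constant $K$, with corresponding bounds on all moments. Eldan, Mikulincer and Zhai [8], improving on Zhai [27], bounded the *trace* of this matrix by $O(d\log n)$. A bound in every direction is what permits the passage to paths, because a path can then be encoded as one vector of much larger dimension at logarithmic cost.

Following [8], we embed each summand in a continuous martingale, so that the sum has conditionally Gaussian increments with a random covariance. The new step is the coupling of these increments: we show that two Gaussian laws can be coupled in all directions at once as accurately as in the worst single direction. Steering a martingale by a semidefinite program at each instant is an idea from discrepancy theory [2, 19], where the dyadic encoding that we use also appears [17].

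Section 2 contains the two matrix estimates. Section 3 builds the coupling for sums, partial sums and empirical distribution functions. Section 4 proves the main theorem and its optimality, and Section 5 lists what is left open. Appendix A contains the linearisation estimates for (1) and (2).

## 2 Directional couplings of Gaussian laws

This section concerns covariance matrices only. Subsection 2.1 identifies the best uniform directional error between two Gaussian laws, and Subsection 2.2 bounds it when one covariance is a sum of independent terms and the other is its mean.

Throughout, $n\ge2$, and $K$ denotes universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$, and $\mathbb S_+^D$ for the positive semidefinite $D\times D$ matrices.

### 2.1 From one direction to all directions

For $A,B\in\mathbb S_+^D$, set

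$$
\kappa(A,B):=\max_{|u|=1}\Big|\sqrt{u^\top Au}-\sqrt{u^\top Bu}\Big|.
$$

Under any coupling of $N(0,A)$ and $N(0,B)$, the difference has standard deviation at least $\kappa(A,B)$ in some direction. This lower bound is attained.

**Proposition 1 (Simultaneous Gaussian coupling).** *There is a Borel map $(A,B)\mapsto R=R(A,B)\in\mathbb R^{D\times D}$ such that*

$$
\begin{pmatrix}A&R\\R^\top&B\end{pmatrix}\succeq0,
\qquad
A+B-R-R^\top\preceq\kappa(A,B)^2I. \tag{3}
$$

*Proof.* Write $\kappa=\kappa(A,B)$ and $E_R=A+B-R-R^\top$. Let $\mathcal R$ be the compact convex set of matrices satisfying the first condition in (3). Suppose first that $A$ and $B$ are invertible. By the minimax theorem,

$$
\min_{R\in\mathcal R}\lambda_{\max}(E_R)
=\max_{Q\succeq0,\ \operatorname{tr}Q=1}\ \min_{R\in\mathcal R}\operatorname{tr}(QE_R).
$$

The inner minimum is continuous in $Q$, so it suffices to bound it by $\kappa^2$ for invertible $Q$.

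Put $A'=Q^{1/2}AQ^{1/2}$, $B'=Q^{1/2}BQ^{1/2}$ and

$$
\Theta:=A'^{-1/2}\big(A'^{1/2}B'A'^{1/2}\big)^{1/2}A'^{-1/2}.
$$

Then $\Theta$ is symmetric positive definite and $\Theta A'\Theta=B'$. If $U\sim N(0,A)$, the vector $V=Q^{-1/2}\Theta Q^{1/2}U$ has law $N(0,B)$. Hence $R=\mathbb E\,UV^\top$ belongs to $\mathcal R$.

Let $(e_j)$ be an orthonormal eigenbasis of $\Theta$ with eigenvalues $\theta_j>0$, and set $u_j=Q^{1/2}e_j$. The relation $\Theta A'\Theta=B'$ gives $u_j^\top Bu_j=\theta_j^2\,u_j^\top Au_j$. Therefore

$$
\begin{aligned}
\operatorname{tr}(QE_R)&=\mathbb E\big|(I-\Theta)Q^{1/2}U\big|^2
=\sum_j(1-\theta_j)^2\,u_j^\top Au_j\\
&=\sum_j\Big(\sqrt{u_j^\top Au_j}-\sqrt{u_j^\top Bu_j}\Big)^2
\le\kappa^2\sum_j|u_j|^2=\kappa^2.
\end{aligned}
$$

For general $A,B$, apply this to $A+\varepsilon I$ and $B+\varepsilon I$, which does not increase $\kappa$, and take a subsequential limit as $\varepsilon\downarrow0$.

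Finally, the triples $(A,B,R)$ satisfying (3) form a closed set whose sections are nonempty, compact and locally bounded. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

The minimax step is the duality used for subspace robust Wasserstein distances in [20]. The eigenbasis of $\Theta$ is the one in the Fuchs–Caves formula for the fidelity [10].

### 2.2 Concentration of a random covariance

**Lemma 2 (Uniform control of standard deviations).** *Let $D\le n$, and let $A_1,\dots,A_n$ be independent random elements of $\mathbb S_+^D$ with $\operatorname{tr}A_i\le1$. Put $A=\sum_iA_i$ and $\bar A=\mathbb EA$. Then, for every $p\ge1$,*

$$
\|\kappa(A,\bar A)^2\|_p\le K(p+\log n).
$$

*Proof.* For independent bounded symmetric matrices $Y_i$, Tropp's inequality [24, Lemma 3.4] states that

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).
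$$

Let $|\theta|\le1$. Since $0\preceq A_i\preceq I$, convexity gives $e^{\theta A_i}\preceq I+(e^\theta-1)A_i$. Operator monotonicity of the logarithm then gives $\log\mathbb Ee^{\theta A_i}\preceq(\theta+\theta^2)\mathbb EA_i$. Taking $Y_i=\theta A_i$, together with the deterministic summand $-(\theta+\theta^2)\bar A$, we obtain

$$
\mathbb E\operatorname{tr}\exp\big(\theta(A-\bar A)-\theta^2\bar A\big)\le D.
$$

Fix $y\ge1$. By Markov's inequality and a union bound, with probability at least $1-2n^2e^{-y}$,

$$
\pm(A-\bar A)\preceq\theta\bar A+\frac y\theta I
\qquad\text{for all }\theta=2^{-j},\quad 0\le j\le\lceil\log_2n\rceil.
$$

On this event take a unit vector $u$, and write $a=u^\top Au$ and $\bar a=u^\top\bar Au\le n$.

If $\bar a\le y$, the choice $\theta=1$ gives $(\sqrt a-\sqrt{\bar a})^2\le|a-\bar a|\le2y$. Otherwise one of the listed values satisfies $\theta\le\sqrt{y/\bar a}<2\theta$. Then $|a-\bar a|\le3\sqrt{y\bar a}$, so $|\sqrt a-\sqrt{\bar a}|\le3\sqrt y$.

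Thus $\mathbb P(\kappa(A,\bar A)^2>9y)\le2n^2e^{-y}$ for all $y\ge1$, and integration proves the claim. ∎

## 3 Martingale embeddings and Gaussian approximation of sums

We now apply Section 2 along an auxiliary time in which all summands are revealed simultaneously. Subsection 3.1 fixes the embedding, Subsection 3.2 proves the bound for a single sum, and the last two subsections pass from sums to processes.

Couplings that share a marginal will be joined by the gluing lemma, that is, by sampling the remaining variables from their conditional laws.

### 3.1 An embedding with bounded speed

**Lemma 3 (Unit-speed embedding).** *Let $\zeta\in\mathbb R^D$ be centred, with $|\zeta|\le1$. There are a bounded continuous martingale $M$, a predictable process $A_s\in\mathbb S_+^D$ and a stopping time $\tau$ such that $M_0=0$, $M_\infty$ has the law of $\zeta$, and*

$$
d\langle M\rangle_s=A_s\,ds,\qquad
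\operatorname{tr}A_s\le\mathbf 1_{\{s\le\tau\}},\qquad
\mathbb P(\tau\ge s)\le2e^{-s/3}.
$$

*Proof.* Realise $\zeta$ as a Borel function of a Brownian motion at time one. Let $m_t$, $t\le1$, be its conditional expectation in the Brownian filtration. This martingale is continuous and bounded by one. Put

$$
q_t=\operatorname{tr}\langle m\rangle_t,\qquad \tau=q_1,\qquad t(s)=\inf\{t:q_t>s\}\wedge1.
$$

The process $m$ is constant on every interval on which $q$ is constant. Hence $M_s=m_{t(s)}$ is a continuous martingale in the time-changed filtration $(\mathcal F_s)$, with $\operatorname{tr}\langle M\rangle_s=s\wedge\tau$ [22, Section V.1]. Also, $\{\tau\le s\}=\{t(s)=1\}\in\mathcal F_s$.

The increments of $\langle M\rangle$ are positive semidefinite, so this bracket is Lipschitz. Let $A_s$ be its left derivative where that exists, and zero elsewhere. Finally,

$$
\mathbb E[\tau-s\wedge\tau\mid\mathcal F_s]=\mathbb E\big[|M_\infty|^2-|M_s|^2\mid\mathcal F_s\big]\le1.
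$$

Markov's inequality gives $\mathbb P(\tau>s+2)\le\frac12\mathbb P(\tau>s)$, and iteration gives the tail bound. ∎

### 3.2 The coupling of a single sum

**Theorem 4 (Directional Gaussian approximation).** *Let $\zeta_1,\dots,\zeta_n$ be independent centred vectors in $\mathbb R^D$, with $D$ arbitrary and $|\zeta_i|\le\beta$. Put $S=\sum_i\zeta_i$. The vectors can be coupled with $G\sim N(0,\operatorname{Cov}S)$ so that, for all $u\in\mathbb R^D$ and $p\ge2$,*

$$
\|\langle u,S-G\rangle\|_p\le K\beta\sqrt p\,(p+\log n)\,|u|. \tag{4}
$$

*Proof.* By scaling, take $\beta=|u|=1$. Assume first that $D\le n$.

*Construction.* Take independent embeddings $(M_i,A_i,\tau_i)$ from Lemma 3. In the joint filtration, $\mathsf S_s=\sum_iM_{i,s}$ is a continuous martingale with bracket density $A_s=\sum_iA_{i,s}$. We identify $\zeta_i$ with $M_{i,\infty}$, so that $S=\mathsf S_\infty$. On an enlarged space there are independent Brownian motions $W,W'$ with $d\mathsf S_s=A_s^{1/2}dW_s$.

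Set

$$
\bar A_s=\mathbb EA_s,\qquad R_s=R(A_s,\bar A_s),\qquad\kappa_s=\kappa(A_s,\bar A_s).
$$

Let $A_s^+$ denote the pseudoinverse. Positivity of the block matrix in (3) implies that $\operatorname{Ran}R_s\subset\operatorname{Ran}A_s$ and $R_s^\top A_s^+R_s\preceq\bar A_s$. We may therefore define $\mathsf G_0=0$ and

$$
d\mathsf G_s=R_s^\top(A_s^+)^{1/2}\,dW_s+\big(\bar A_s-R_s^\top A_s^+R_s\big)^{1/2}dW'_s.
$$

The bracket density of $\mathsf G$ is the deterministic matrix $\bar A_s$. By Lévy's characterisation, $G:=\mathsf G_\infty$ is centred Gaussian, with covariance $\int_0^\infty\bar A_s\,ds=\operatorname{Cov}S$.

The cross-bracket density of $\mathsf S$ and $\mathsf G$ is $A_s^{1/2}(A_s^+)^{1/2}R_s=R_s$. By (3), the martingale $\langle u,\mathsf S_s-\mathsf G_s\rangle$ thus has total quadratic variation at most

$$
V:=\int_0^\infty\kappa_s^2\,ds.
$$

*Size of the quadratic variation.* Put $\ell=p+\log n$ and $s_0=3\log(2n)$. For each fixed $s$, the matrices $A_{i,s}$ are independent. Lemma 2 gives $\|\kappa_s^2\|_{2p}\le K\ell$.

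For $s>s_0$, both $\mathbb P(\max_i\tau_i\ge s)$ and $\operatorname{tr}\bar A_s$ are at most $e^{-(s-s_0)/3}$. On the event $\{\max_i\tau_i<s\}$ we have $A_s=0$, and hence $\kappa_s^2\le\operatorname{tr}\bar A_s$. The Cauchy–Schwarz inequality on the complementary event yields

$$
\|\kappa_s^2\|_p\le K\ell\,e^{-(s-s_0)/(6p)}+e^{-(s-s_0)/3},\qquad s>s_0.
$$

By Minkowski's inequality,

$$
\|V\|_p\le K\ell s_0+6pK\ell+3\le K\ell^2.
$$

A continuous real martingale $N$ started at zero satisfies $\|N_\infty\|_p\le2\sqrt p\,\|\langle N\rangle_\infty^{1/2}\|_p$ for $p\ge2$ [3]. This proves (4) when $D\le n$.

*Removal of the dimension.* Let $D>n$, and let $P$ project onto $n$ leading eigenvectors of $\Gamma=\operatorname{Cov}S$. Since $\operatorname{tr}\Gamma\le n$, all remaining eigenvalues are at most one. Couple the vectors $P\zeta_i$ with $G'\sim N(0,P\Gamma)$ as above, and glue in the $\zeta_i$. Put $G=G'+G''$, where $G''\sim N(0,(I-P)\Gamma)$ is independent of everything else.

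The variable $\langle u,(I-P)S\rangle$ is a sum of independent centred terms bounded by one, with total variance at most one. Bernstein's inequality bounds its $L^p$ norm by $Kp$. Also, $\|\langle u,G''\rangle\|_p\le\sqrt p$. Both terms are absorbed in (4). ∎

### 3.3 Partial sums with arbitrary covariances

For a covariance matrix $\Gamma$ with eigenvalues $\gamma_j$, define the *effective rank at level* $\beta$, together with an abbreviation for the logarithmic factors:

$$
r(\Gamma):=\sum_j\min\{1,\gamma_j/\beta^2\},
\qquad
\Lambda_p:=\sqrt p\,(p+\log n)\log n.
$$

**Theorem 5 (Strong approximation of partial sums).** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent and centred, with $|\xi_i|\le\beta$ and covariances $\Sigma_i$. Put $r=r(\sum_i\Sigma_i)$. These vectors can be coupled with mutually independent $g_i\sim N(0,\Sigma_i)$ so that $\Delta_k:=\sum_{i\le k}(\xi_i-g_i)$ satisfies*

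$$
\|\langle u,\Delta_k\rangle\|_p\le K\beta\Lambda_p|u|,
\qquad
\|\Delta_k\|_p\le K\beta\Lambda_p\sqrt{1+r}, \tag{5}
$$

*for all $k\le n$, $u\in\mathbb R^d$ and $p\ge2$.*

*Proof.* Let $\mathcal D$ be the family of dyadic intervals $\{j2^l+1,\dots,(j+1)2^l\}$ contained in $\{1,\dots,n\}$, and put $h=1+\lfloor\log_2n\rfloor$. Each index belongs to at most $h$ of these intervals. Each set $\{1,\dots,k\}$ is a disjoint union of at most $h$ of them.

Apply Theorem 4 to

$$
\zeta_i=(\mathbf 1_{\{i\in I\}}\xi_i)_{I\in\mathcal D},\qquad|\zeta_i|\le\beta\sqrt h.
$$

Write the resulting Gaussian vector as $(G_I)_{I\in\mathcal D}$, and set $g_i=G_{\{i\}}$. Equality of covariances shows that the $g_i$ are independent with laws $N(0,\Sigma_i)$, and that $G_I=\sum_{i\in I}g_i$ almost surely.

The variable $\langle u,\Delta_k\rangle$ is the inner product of the coupling error with a vector made of at most $h$ copies of $u$. That vector has norm at most $\sqrt h\,|u|$, so (4) gives the first bound.

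For the second, let $P$ project onto the eigenvectors of $\sum_i\Sigma_i$ with eigenvalue at least $\beta^2$. Its rank is at most $r$. The first bound and Minkowski's inequality in $L^{p/2}$ give $\|P\Delta_k\|_p\le K\beta\Lambda_p\sqrt r$.

On the complement, $\sum_i\mathbb E|(I-P)\xi_i|^2\le r\beta^2$. The Hilbert-space Bernstein inequality [21] and the Gaussian moment bound give, respectively,

$$
\Big\|\sum_{i\le k}(I-P)\xi_i\Big\|_p\le K\beta(\sqrt{pr}+p),
\qquad
\Big\|\sum_{i\le k}(I-P)g_i\Big\|_p\le\beta\sqrt{pr}.
$$

Adding the three estimates completes the proof. ∎

### 3.4 Empirical distribution functions

The following consequence is not needed for SGD, but it addresses a classical question. Let $F_n$ be the empirical distribution function of $n$ i.i.d. points with law $\nu$ and distribution function $F_\nu$ on $\mathbb R^d$.

Uniform approximation of $\sqrt n(F_n-F_\nu)$ by a Brownian bridge at rate $n^{-1/2}$, up to logarithms, is known for $d=1$ [12] and for the uniform law with $d=2$ [25]. For $d\ge3$, the best uniform rate known to us is $n^{-1/(2d)}$ up to logarithms [16, 23]; see also [4].

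**Corollary 6 (Multivariate empirical process).** *For every law $\nu$ on $\mathbb R^d$, the sample can be coupled with a $\nu$-Brownian bridge $B$ so that*

$$
\mathbb E\sup_{x\in\mathbb R^d}\big|\sqrt n\,(F_n-F_\nu)(x)-B(x)\big|\le C_d\,n^{-1/2}\log^{d+3/2}n.
$$

*Proof.* By Sklar's theorem and the coordinatewise quantile transform, we may assume that $\nu$ has uniform marginals on $[0,1]$. Identify the index $j$ with $((j-1)/n,j/n]$, and consider the boxes $I_1\times\dots\times I_d$ with $I_a\in\mathcal D$.

Each point lies in at most $h^d$ boxes, so its vector of centred indicators has norm at most $2h^{d/2}$. Each lower orthant with corner in $\{0,1/n,\dots,1\}^d$ is, up to a null set, a disjoint union of at most $h^d$ boxes. Apply Theorem 4, and glue in a bridge whose values on the boxes are $G/\sqrt n$. Taking $p=2+d\log(n+1)$ gives the asserted bound for the maximum over the grid.

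Any other orthant differs from a grid orthant by a subset of $d$ coordinate slabs, each of mass $1/n$. There are $dn$ such slabs, each with a $\mathrm{Binomial}(n,1/n)$ count, so the largest count has expectation at most $C_d\log n$. The corresponding increments of $B$ have variance at most $d/n$. Since orthants have polynomial $L^2(\nu)$ covering numbers, Dudley's inequality bounds the expected supremum of these increments by $C_d\sqrt{\log n/n}$. Both errors are within the asserted bound. ∎

## 4 Pathwise approximation of SGD and main theorem

We return to (1) and (2). After stating the assumptions, we freeze the noise along the gradient flow, which reduces both processes to the same linear functional of a random walk. Theorem 5 then supplies the coupling, and a lattice argument shows that the result is sharp.

### 4.1 Assumptions

Let $0<\eta\le1$ and $T=n\eta$, and let the samples take values in a standard Borel space. Denote by $\varphi$ the solution of $\dot\varphi_t=b(\varphi_t)$ with $\varphi_0=x_0$. We assume:

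**(A1) (Smooth drift)** The map $b$ is $L$-Lipschitz, its Jacobian $Db$ is $L$-Lipschitz in operator norm, and $|b(x_0)|\le L$.

**(A2) (Lipschitz noise, bounded along the flow)** For every $z$, the map $\xi(\cdot,z)$ is $L$-Lipschitz and $\sup_{t\le T}|\xi(\varphi_t,z)|\le\beta$.

For long horizons we may add:

**(A3) (Contraction)** For some $\mu>0$ and all $x,y$, $\langle b(x)-b(y),x-y\rangle\le-\mu|x-y|^2$.

Least squares and logistic regression with bounded data satisfy (A1)–(A2), and (A3) is strong convexity of the risk. Below, $c$ and $C$ are positive constants depending only on $L$, $\beta$ and an upper bound for $T$. **Under (A3) they depend only on $L$, $\beta$ and $\mu$.**

No ellipticity is needed for (2) to be well posed. Indeed, $\sigma(x):=\Sigma(x)^{1/2}$ is the modulus $(\Xi_x^*\Xi_x)^{1/2}$ of the operator $\Xi_x:u\mapsto\langle u,\xi(x,\cdot)\rangle\in L^2$. The modulus is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm [1], so

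$$
\|\sigma(x)-\sigma(y)\|_{\rm HS}\le\sqrt2L|x-y|,\qquad\|\sigma(\varphi_t)\|_{\rm HS}\le\beta. \tag{6}
$$

### 4.2 Freezing the noise along the flow

With $t_i=i\eta$, define

$$
\xi_i=\xi(\varphi_{t_{i-1}},z_i),\qquad
g_i=\eta^{-1/2}\sigma(\varphi_{t_{i-1}})(W_{t_i}-W_{t_{i-1}}). \tag{7}
$$

Each sequence consists of independent centred vectors with covariances $\Sigma(\varphi_{t_{i-1}})$. The effective rank of the run is

$$
r:=r\Big(\sum_{i=1}^n\Sigma(\varphi_{t_{i-1}})\Big)\le\min\{d,n\}.
$$

Let $H_t=Db(\varphi_t)$, and let $J(t,s)$ solve $\partial_tJ(t,s)=H_tJ(t,s)$ with $J(s,s)=I$. The response of the linearised flow to a forcing path $w$ is

$$
(\mathcal Kw)_t:=w_t+\int_0^tJ(t,s)H_sw_s\,ds.
$$

Set $\lambda=-\mu$ under (A3), and $\lambda=L$ otherwise. Then

$$
\|J(t,s)\|_{\rm op}\le e^{\lambda(t-s)},\qquad
\sup_{t\le T}e^{\lambda t}+\int_0^Te^{\lambda t}dt\le C. \tag{8}
$$

**Proposition 7 (Frozen linearisation).** *Assume (A1)–(A2). Let either $Y=\bar x$ and $U_t=\sum_{i\le t/\eta}\xi_i$, or $Y=X$ and $U_t=\sum_{i\le t/\eta}g_i$. For $2\le p\le c/\eta$ and $t\le T$,*

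$$
\|Y_t-\varphi_t\|_p\le C\sqrt{p\eta},
\qquad
\|Y_t-\varphi_t-\eta(\mathcal KU)_t\|_p\le Cp\eta. \tag{9}
$$

*Moreover, for $k<n$, the oscillation $O_k:=\sup_{t_k\le t\le t_{k+1}}|X_t-X_{t_k}|$ satisfies $\|O_k\|_p\le C\eta\sqrt p$.*

The proof is in Appendix A. Each estimate involves only one of the two processes, so it remains valid under every coupling.

### 4.3 Main approximation theorem

Call $\psi:\mathbb R^d\to\mathbb R$ an *observable* if $\nabla\psi$ is $1$-Lipschitz and $|\nabla\psi(x_0)|\le1$. Examples are the unit linear forms and, for SGD, the normalised risk $F/L$.

**Theorem 8 (Strong order one).** *Assume (A1)–(A2). There is a coupling of (1) and (2) with the following properties.*

(i) *For any observables $\psi_1,\dots,\psi_m$ and any $p$ with $2+\log(nm)\le p\le c/\eta$,*

$$
\Big\|\sup_{t\le T}\max_{j\le m}|\psi_j(\bar x_t)-\psi_j(X_t)|\Big\|_p\le C\eta\,p^{3/2}\log n.
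$$

(ii) *For any $p$ with $2+\log n\le p\le c/\eta$,*

$$
\Big\|\sup_{t\le T}|\bar x_t-X_t|\Big\|_p\le C\eta\sqrt{1+r}\;p^{3/2}\log n.
$$

*The coupling depends neither on the observables nor on $p$. Each supremum exceeds $e$ times its bound with probability at most $e^{-p}$.*

*Proof.* Couple the two sequences in (7) by Theorem 5. Then draw the samples $(z_i)$ conditionally on $(\xi_i)$, and the Brownian motion $W$ conditionally on $(g_i)$. This defines a coupling of (1) and (2). Decrease $c$ so that Proposition 7 applies with exponent $2p$.

*Fixed times.* Write $\bar\Delta_t=\Delta_{\lfloor t/\eta\rfloor}$. By (9),

$$
\|\bar x_t-X_t-\eta(\mathcal K\bar\Delta)_t\|_p\le Cp\eta.
$$

For deterministic $u$,

$$
\langle u,(\mathcal K\bar\Delta)_t\rangle
=\langle u,\bar\Delta_t\rangle+\int_0^t\big\langle H_s^\top J(t,s)^\top u,\bar\Delta_s\big\rangle\,ds.
$$

All directions on the right are deterministic. The first bound in (5), together with (8) and Minkowski's inequality, gives

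$$
\|\langle u,\bar x_t-X_t\rangle\|_p\le C\eta\Lambda_p|u|. \tag{10}
$$

Using the second bound in (5) in the definition of $\mathcal K$ gives

$$
\|\bar x_t-X_t\|_p\le C\eta\Lambda_p\sqrt{1+r}. \tag{11}
$$

*Observables.* Since $b(\varphi_t)=J(t,0)b(x_0)$, (8) implies $|\varphi_t-x_0|\le C$. Thus $|\nabla\psi(\varphi_t)|\le C$. Taylor expansion at $\varphi_t$ yields

$$
\big|\psi(\bar x_t)-\psi(X_t)-\langle\nabla\psi(\varphi_t),\bar x_t-X_t\rangle\big|
\le\tfrac12|\bar x_t-\varphi_t|^2+\tfrac12|X_t-\varphi_t|^2.
$$

By (9) and (10), $\|\psi(\bar x_t)-\psi(X_t)\|_p\le C\eta\Lambda_p$.

*Suprema.* On $[t_k,t_{k+1})$ the process $\bar x$ is constant, and $X$ moves by at most $O_k$. The value $\psi(X)$ moves by at most $(|\nabla\psi(X_{t_k})|+O_k)O_k$, whose $L^p$ norm is at most $C\eta\sqrt p$ by Proposition 7. Hence the bound for $\psi$ and the bound (11) also hold for the supremum over one such interval.

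The maximum of $N$ variables has $L^p$ norm at most $N^{1/p}$ times the largest individual norm. Here $N=(n+1)m$ in (i) and $N=n+1$ in (ii), so $N^{1/p}\le e$. Since $\Lambda_p\le2p^{3/2}\log n$, both estimates follow. The probability bound is Markov's inequality. ∎

### 4.4 Optimality in the step size and in the spectrum

The lower bound adapts the lattice argument of [27] to trajectories and to an arbitrary spectrum.

**Proposition 9 (Matching lower bound).** *Let $b$ be $L$-Lipschitz, and let $\Sigma\in\mathbb S_+^d$ satisfy $\operatorname{tr}\Sigma\le\beta^2$. There is a state-independent noise, bounded by $\beta$ and with covariance $\Sigma$, such that every coupling of (1) and (2) satisfies*

$$
\Big\|\sup_{t\le T}|\bar x_t-X_t|\Big\|_2\ge\frac{\eta\beta\sqrt{r(n\Sigma)}}{K(1+LT)}.
$$

*Proof.* Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $\Sigma$. Take $\xi(x,z)=z$, where $z$ equals each of $\pm\beta e_j$ with probability $\lambda_j/(2\beta^2)$, and is zero otherwise. Put $S=\sum_{i\le n}z_i$ and $G=\eta^{-1/2}\Sigma^{1/2}W_T\sim N(0,n\Sigma)$. Then

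$$
\eta S=\bar x_T-x_0-\int_0^Tb(\bar x_t)\,dt,
\qquad
\eta G=X_T-x_0-\int_0^Tb(X_t)\,dt.
$$

Consequently $\eta|S-G|\le(1+LT)\sup_t|\bar x_t-X_t|$.

For a standard normal variable $Z$, the ratio

$$
\mathbb E\operatorname{dist}(\sqrt vZ,\mathbb Z)^2/\min\{v,1\}
$$

is continuous and positive in $v>0$. It tends to $1$ as $v\downarrow0$ and to $1/12$ as $v\to\infty$, so it is bounded below. Each coordinate $\langle S,e_j\rangle$ lies in $\beta\mathbb Z$. Hence, under any coupling,

$$
\mathbb E|S-G|^2\ge K^{-1}\sum_j\min\{n\lambda_j,\beta^2\}=K^{-1}\beta^2r(n\Sigma).\qquad∎
$$

**Remark 10 (The resulting rates).** Fix $T$, $L$ and $\beta$, and disregard logarithms. The case $d=1$ shows that the order $\eta$ in Theorem 8(i) is optimal. The choice $\Sigma=\beta^2I/d$ shows that the worst-case Euclidean error is

$$
\min\{\eta\sqrt d,\ \sqrt\eta\}.
$$

For a constant covariance with $\lambda_j\asymp j^{-\alpha}$, where $\alpha>1$ and $d\ge n^{1/\alpha}$, the worst-case error is $\eta^{1-1/(2\alpha)}$.

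In particular, when $d\ge1/\eta$, every coupling may leave the two parameter vectors at distance of order $\sqrt\eta$. Even then, any polynomial number of observables agree to first order.

## 5 Conclusion and outlook

The diffusion model describes the trajectory of SGD to first order in the step size, up to logarithms, whatever the dimension and the rank of the noise. Dimension matters only when the full parameter vector is compared, and its price is then the square root of an effective rank. Both facts follow from a Gaussian coupling that is accurate in every direction. Three questions are not settled here.

**Logarithmic factors.** We do not claim that the exponent $5/2$ is optimal. For scalar i.i.d. sums, one logarithm suffices [12].

**Heavy tails.** Assumption (A2) bounds the noise along the flow. With only finitely many moments, single large steps force a slower rate, and the linearisation estimates would have to be modified.

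**Slow motion along minimisers.** Without contraction, the constants grow with the horizon. Runs of $\eta^{-2}$ steps, in which the noise moves the iterate along a manifold of minimisers, are not covered, because the covariance can no longer be frozen along a deterministic path.

## Appendix A. Proof of the linearisation estimates

We prove Proposition 7 using two standard inequalities for $p\ge2$:

$$
\|V+V'\|_p^2\le\|V\|_p^2+(p-1)\|V'\|_p^2
\qquad\text{if }\mathbb E[V'\mid V]=0, \tag{12}
$$

$$
\Big\|\int_0^t\Phi_s\,dW_s\Big\|_p^2\le(p-1)\int_0^t\big\|\,\|\Phi_s\|_{\rm HS}\big\|_p^2\,ds. \tag{13}
$$

Both are dimension-free. For (12), the function $\theta\mapsto\|V+\theta V'\|_p^2$ has zero derivative at the origin, and its second derivative is at most $2(p-1)\|V'\|_p^2$ by Hölder's inequality. Itô's formula gives (13) in the same way.

Write $\underline t=\eta\lfloor t/\eta\rfloor$ and $e_t=Y_t-\varphi_t$. By (8), $|b(\varphi_t)|\le C$, so $|\varphi_t-\varphi_{\underline t}|\le C\eta$. Also, $\langle b(x)-b(y),x-y\rangle\le\lambda|x-y|^2$.

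**Step 1: fluctuations of SGD.** We have $e_{t_k}=V_k+\eta\,\xi(x_{k-1},z_k)$, where

$$
V_k=e_{t_{k-1}}+\eta\{b(x_{k-1})-b(\varphi_{t_{k-1}})\}+\rho_k
$$

and $\rho_k$, the local Euler error of the flow, satisfies $|\rho_k|\le C\eta^2$. Using $|a+\rho|^2\le(1+\eta^2)|a|^2+(1+\eta^{-2})|\rho|^2$, we find

$$
|V_k|^2\le(1+2\lambda\eta+C\eta^2)|e_{t_{k-1}}|^2+C\eta^2.
$$

By (A2), $|\xi(x_{k-1},z_k)|\le\beta+L|e_{t_{k-1}}|$. Thus (12) shows that $y_k=\|e_{t_k}\|_p^2$ satisfies

$$
y_k\le(1+2\lambda\eta+Cp\eta^2)\,y_{k-1}+Cp\eta^2,\qquad y_0=0.
$$

Choose $c$ so that $p\eta\le c$ implies $Cp\eta\le|\lambda|$ and $|\lambda|\eta\le1$. The multiplier is then at most $1+3L\eta$ in general, and at most $1-\mu\eta$ under (A3). In either case $y_k\le Cp\eta$. This gives the first bound in (9) for $\bar x$.

**Step 2: fluctuations of the diffusion.** Itô's formula for $|e_t|^p$, together with (6) and Hölder's inequality, shows that $y(t)=\|e_t\|_p^2$ satisfies

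$$
y'(t)\le(2\lambda+Cp\eta)\,y(t)+Cp\eta,\qquad y(0)=0.
$$

Again $y(t)\le Cp\eta$. It follows that $|b(X_t)|$ and $\|\sigma(X_t)\|_{\rm HS}$ have $L^p$ norms at most $C$. Integrating (2) over one step, and using (13) and Doob's inequality, gives $\|O_k\|_p\le C\eta\sqrt p$.

**Step 3: the remainder.** Both processes satisfy

$$
e_t=\int_0^tH_se_s\,ds+\eta U_t+\int_0^tq_s\,ds+N_t+v_t,
\qquad q_s=b(Y_s)-b(\varphi_s)-H_se_s.
$$

For SGD,

$$
N_t=\eta\sum_{i\le t/\eta}\{\xi(x_{i-1},z_i)-\xi_i\},
\qquad v_t=-(t-\underline t)\,b(\bar x_t).
$$

For the diffusion,

$$
N_t=\sqrt\eta\int_0^t\{\sigma(X_s)-\sigma(\varphi_{\underline s})\}\,dW_s,
\qquad v_t=\sqrt\eta\,\sigma(\varphi_{\underline t})(W_t-W_{\underline t}).
$$

The equation $y_t=\int_0^tH_sy_s\,ds+w_t$ has the solution $\mathcal Kw$. If $w$ is a semimartingale with $w_0=0$, integration by parts identifies this solution with $\int_0^tJ(t,s)\,dw_s$. Therefore

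$$
e_t-\eta(\mathcal KU)_t=\int_0^tJ(t,s)q_s\,ds+\int_0^tJ(t,s)\,dN_s+(\mathcal Kv)_t. \tag{14}
$$

By (A1), $|q_s|\le L|e_s|^2/2$. After halving $c$, Steps 1 and 2 apply with exponent $2p$ and give $\|q_s\|_p\le Cp\eta$. In both cases $\|v_s\|_p\le C\eta\sqrt p$. By (8), the first and third terms of (14) thus have $L^p$ norm at most $Cp\eta$.

For the second term, apply (12) and (A2) in the discrete case, or (13) and (6) in the continuous case. Together with (8), this gives

$$
\Big\|\int_0^tJ(t,s)\,dN_s\Big\|_p^2
\le Cp\eta\,\sup_{s\le T}\|Y_s-\varphi_{\underline s}\|_p^2\le Cp^2\eta^2.
$$

This proves the second bound in (9). ∎
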